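# THE MEASUREMENT CHANNELS THAT MAKE A TREATMENT ANCHOR VALID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which proxy measurements can never create apparent confounding? A treatment-anchored diagnostic tests whether the proxies' contribution to predicted treatment also predicts the adjusted outcome. We fix how the proxies are recorded and let the population and the causal mechanisms vary. The diagnostic is then always valid exactly when the recording is a *cascade*: the treatment factor is measured first, and the rest of the record depends only on that reading and the outcome factor. Among continuous scores of treatment and propensity, only inverse-propensity weights tolerate more channels. They are valid exactly when adjusting for the proxies never causes collider bias. For finite-valued proxies, this forces the hidden factors to be independent given the record. For continuous proxies it does not. We construct a collider with an arbitrarily strong odds ratio between its causes at every value, for which adjustment is exactly unbiased in every population.

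## 1 INTRODUCTION

Pretreatment proxies $W$ can reveal a hidden common cause of a treatment $T$ and an outcome $Y$. The AO-CES diagnostic of Anonymous (2026) summarizes them by the *treatment anchor* $A_0=\mathbb E[T\mid W]-\mathbb E[T]$. Its causal interpretation rests on that paper's Assumption 2, which requires that, without a hidden common cause,

$$\mathbb E[Y\mid T,A_0]=\mathbb E[Y\mid T].\tag{1}$$

Equation (1) involves the population, the treatment mechanism, and the outcome mechanism, all of which are unknown. An analyst is more likely to know how the proxies were recorded. We ask which recording procedures guarantee Equation (1) on their own.

Consider a variant of that paper's medication example. Household resources $U$ affect who receives a medication. An independent frailty $V$ affects recovery, so there is no confounding. One clinic asks every patient about income and uses the answer to decide who gets a frailty assessment. A second clinic assesses everyone's frailty and uses the result to decide who is asked about income.

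In both clinics, the crude comparison and the proxy-adjusted comparison recover the treatment effect. The anchor is always valid in the first clinic. In the second it typically signals confounding, even with unlimited data. We show that the first clinic's design is the only kind that protects the anchor, and we identify the only propensity-based scores that also work in the second.

### 1.1 Related work and the remaining gap

The closest work is Anonymous (2026), whose anchor is the projection of Lundborg et al. (2024). Its Proposition 1 and Appendix A.6 give an exact validity condition for linear Gaussian models. Outside that family, they show that separate measurements of the two factors suffice. They give no nonparametric converse.

Lee (2014) detects confounding by comparing crude and proxy-standardized risks. Such comparisons can be misled by *M-bias*, which arises from adjusting for a common effect of $U$ and $V$ (Greenland, 2003). Formulas for this bias are available for linear models (Ding & Miratrix, 2015) and binary variables (Nguyen et al., 2019). Within one stratum, the two causes stay independent when the collider's likelihood is multiplicative (Shahar & Shahar, 2017). For a single distribution, associations can also cancel across strata (Whittemore, 1978). These results do not say whether a cancellation can survive every change of population.

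Shpitser et al. (2010, Corollary 2) prove that adjustment is valid in every model of a graph exactly when conditional ignorability holds in every such model. Their quantifier lets the measurement mechanism vary. We hold that one mechanism fixed and find that the equivalence survives for finite-valued proxies but fails for continuous ones.

The cascade structure is classical. With $(u,v)$ read as parameters, it is Fraser's (1956) sufficiency in the presence of a nuisance parameter, also called a cut (Barndorff-Nielsen, 1978). Basu (1978) reviews related Bayesian notions. Our contribution is that one vanishing diagnostic moment forces this structure.

### 1.2 Contributions

We give, to our knowledge, the first nonparametric classification of measurement channels for these diagnostics: (1) a necessary and sufficient condition for anchor validity, with generic failure outside it and a lower bound on that failure **(Theorem 1, Corollary 1, Proposition 1)**; (2) a dichotomy for all continuous scores of treatment and propensity, with inverse weights as the only exception **(Theorem 2)**; (3) a proof that M-bias can cancel in every population for a continuous proxy, although this is impossible for a finite-valued one **(Theorem 3)**; (4) explicit criteria for nonlinear and non-Gaussian sensors **(Proposition 2)**. Appendix A contains all proofs.

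## 2 MEASUREMENT CHANNELS AND VALIDITY

### 2.1 Populations and the question

Let $U,V,W$ take values in standard Borel spaces. A *channel* is a probability kernel $K(dw\mid u,v)$. Fix reference laws $\mu_0,\nu_0$ for the two factors. A *population* is a law

$$P=\mu(du)\,\nu(dv)\,K(dw\mid u,v)$$

whose densities $d\mu/d\mu_0$ and $d\nu/d\nu_0$ are bounded above and bounded away from zero. For finite-valued factors, these are all independent laws with the given supports. We omit recorded covariates; the results apply within each level of a discrete covariate.

A *null model* adds a binary treatment and an outcome to a population:

$$\mathbb P(T=1\mid U,V,W)=e(U),\qquad \mathbb E[Y\mid T,U,V,W]=g_T(V).\tag{2}$$

Here $e$ is bounded away from zero and one, and $g_0,g_1$ are bounded. There is no hidden common cause, so $\mathbb E[Y\mid T=t]$ equals the interventional mean $\mathbb E[g_t(V)]$. Write $m=\mathbb E[T\mid W]$ for the propensity score. Then $A_0=m-\mathbb E[T]$.

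For a bounded score $H$ computed from $(T,W)$, the *outcome moment* is

$$\theta(H)=\mathbb E\big[\{Y-\mathbb E[Y\mid T]\}H\big].\tag{3}$$

AO-CES tests $\theta(h(A_0))=0$ for chosen transformations $h$. We call a score *valid for $K$* if its moment is zero in every null model, with $m$ and $A_0$ recomputed in each model.

### 2.2 Four conditions on a channel

**Definition 1 (Channel classes).** *A channel is:*

- ***separate*** *if $W$ is an invertible transformation of a pair $(W_T,W_Y)$ with $(U,W_T)\perp(V,W_Y)$;*
- *a* ***cascade*** *if some statistic $S$ of $W$ satisfies $(U,S)\perp V$ and $U\perp(V,W)\mid S$;*
- ***factorizing*** *if $U\perp V\mid W$;*
- ***neutral*** *if $\mathbb E[\operatorname{Cov}\{f(U),g(V)\mid W\}]=0$ for all bounded $f,g$ in every population.*

The cascade condition says that the joint law has the form

$$\mu(du)\,\nu(dv)\,K_1(ds\mid u)\,K_2(dw\mid s,v),$$

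with $S$ recoverable from $W$. The analyst need not know which statistic is $S$.

Reweighting by a function of $U$ times a function of $V$ preserves each of the first three properties. They therefore hold in all populations if they hold in one. Directly from the definitions,

$$\text{separate}\ \Rightarrow\ \text{cascade}\ \Rightarrow\ \text{factorizing}\ \Rightarrow\ \text{neutral}.\tag{4}$$

For a simple version of the two clinics, let $U,V\in\{0,1\}$ be fair bits. The record $W=(U,UV)$ is a cascade with $S=U$. It is not separate, because the law of $\mathbb E[V\mid W]$ depends on $U$. The record $W=(V,UV)$ is factorizing, because it determines $V$. Section 3.2 shows that it is not a cascade, and Theorem 3 shows that the last implication in (4) is also strict.

## 3 WHEN THE TREATMENT ANCHOR IS VALID

### 3.1 The exact measurement condition

**Theorem 1 (Anchor validity requires a cascade).** *Let $h$ be bounded and measurable on $[-1,1]$, with $h(x)=h(0)+cx^k+o(|x|^k)$ as $x\to0$, for some $c\ne0$ and integer $k\ge1$. The following are equivalent.*

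*(a) Equation (1) holds in every null model.*

*(b) The single score $h(A_0)$ is valid for $K$.*

*(c) $\theta(A_0)=\theta(A_0^2)=0$ in every null model with no treatment effect, $g_0=g_1$.*

*(d) $K$ is a cascade.*

The condition on $h$ covers every nonconstant analytic function, including the identity and all eight smooth transformations used by AO-CES. Each of them, used alone, demands as much of the measurements as the whole of Equation (1).

Outside the cascade class, failure is typical.

**Corollary 1 (Generic false evidence).** *Suppose $K$ is not a cascade, and $h$ is nonconstant and real analytic on an open interval containing $[-1,1]$. Then $\theta(h(A_0))\neq0$ on an open dense set of null models, in the supremum norm on $(d\mu/d\mu_0,d\nu/d\nu_0,e,g_0,g_1)$. In each such model, the treatment moment $\mathbb E[A_0^2]$ is also nonzero.*

In these models, consistent tests of the two moments both reject with probability tending to one.

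### 3.2 How large is the false moment?

A channel can fail to be a cascade because conditioning on $W$ makes the factors dependent. It can also fail because $V$ affects how well $U$ is measured. The next result quantifies both effects.

**Proposition 1 (Two sources of false evidence).**

*(a) Fix any channel, population $P$, and treatment mechanism $e$. Let $g(V)$ be centered with $|g|\le1$. In $P$ or in $(1+g/2)P$, some null model with this $e$ and $|g_0|,|g_1|\le1$ satisfies*

$$\max\{|\theta(A_0)|,|\theta(A_0^2)|\}\ \ge\ \tfrac1{17}\,\mathbb E_P\big[\operatorname{Cov}_P(e,g\mid W)^2\big].\tag{5}$$

*(b) If $K$ is neutral, then in every null model*

$$\theta(A_0)=\operatorname{Cov}\{g_1(V)-g_0(V),\,A_0^2\}.\tag{6}$$

Thus, even when adjustment causes no bias, the linear anchor responds to any correlation between the treatment effect and the squared anchor.

In the second clinic, take $W=(V,UV)$, $e=.2+.6U$, and $g_t=tV$. The anchor is $\pm.3$ when income is recorded and zero otherwise. Equation (6) gives $\theta(A_0)=\operatorname{Cov}(V,.09V)=.0225$, although nothing confounds the treatment.

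## 4 CHANGING THE SCORE

### 4.1 Only inverse weights tolerate more channels

Could another use of the propensity score avoid this failure? We allow a different continuous transformation in each treatment arm.

**Theorem 2 (A dichotomy for propensity-based scores).** *Let $H_0,H_1:(0,1)\to\mathbb R$ be continuous and not both constant.*

*(a) Suppose that, for constants $c_t,c_t'$,*

$$H_1(p)=c_1+\frac{c_1'}{p},\qquad H_0(p)=c_0+\frac{c_0'}{1-p}.\tag{7}$$

*Then $H_T(m)$ is valid for $K$ if and only if $K$ is neutral. Neutrality is also equivalent to the adjustment formula*

$$\mathbb E\{\mathbb E[Y\mid T=t,W]\}=\mathbb E[g_t(V)],\qquad t=0,1,\tag{8}$$

*holding in every null model.*

*(b) For every other pair, $H_T(m)$ is valid for $K$ if and only if $K$ is a cascade.*

The exceptional moments are familiar. For any observed law with overlap,

$$\theta(T/m)=\mathbb E\{\mathbb E[Y\mid T=1,W]\}-\mathbb E[Y\mid T=1].$$

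This is the standardized-minus-crude contrast underlying Lee's (2014) test. It can be estimated by augmented inverse weighting (Robins et al., 1994). Theorem 2 shows that these two contrasts, one per arm, need strictly weaker measurement assumptions than every other score in the family.

### 4.2 Can collider bias cancel in every population?

A factorizing channel is neutral because every stratum is unbiased. Any other neutral channel must have stratum-specific biases that cancel. Changing the population changes those biases and their weights nonlinearly, so one might expect some population to break the cancellation.

**Theorem 3 (Universal cancellation).**

*(a) If $W$ takes finitely many values, every neutral channel is factorizing.*

*(b) For every $R>1$, there is a neutral channel with $U,V\in\{-1,1\}$ and a positive continuous density on $\mathbb R^2\times\{-1,1\}$ that has the following property. In every population and at every $w$, the odds ratio of $U$ and $V$ given $W=w$ is $R$ or $1/R$.*

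For the channel in (b), $\operatorname{Cov}\{T,g_t(V)\mid W=w\}\ne0$ at every $w$ whenever $e$ and $g_t$ are nonconstant. Conditional ignorability then fails in every stratum. Yet Equation (8) holds for all distributions of the two factors and all mechanisms in Equation (2).

The construction uses the fact that changing the prior log odds of $U$ and $V$ translates their posterior parameters. The total bias from the positively associated strata is therefore a convolution, as is the total from the negatively associated strata. We choose the two densities so that these convolutions have the same factors in a different order.

## 5 APPLICATION: SENSORS WITH ADDITIVE NOISE

**Proposition 2 (Explicit sensor criteria).** *Let the factors be Euclidean, let $\mu_0,\nu_0$ have full support, and let the sensor errors be independent of the factors.*

*(a) Suppose $W=F(U,V)+\varepsilon$, where $F$ is continuous and $\varepsilon\sim N(0,\Omega)$ is nonsingular. Then the four conditions in Definition 1 are equivalent. They hold exactly when $F(u,v)=F_T(u)+F_Y(v)$ and*

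$$\{F_T(u')-F_T(u)\}^\top\Omega^{-1}\{F_Y(v')-F_Y(v)\}=0\quad\text{for all }u,u',v,v'.\tag{9}$$

*(b) Suppose $U,V$ are scalar and $W_j=\alpha_jU+\beta_jV+\varepsilon_j$ for $j=1,\dots,d$, with independent errors having positive continuous densities. Let $J=\{j:\alpha_j\beta_j\ne0\}$. The channel is a cascade exactly when every $\varepsilon_j$ with $j\in J$ is Gaussian and $\sum_{j\in J}\alpha_j\beta_j/\operatorname{Var}(\varepsilon_j)=0$.*

For linear $F$ with loading matrix $L=(L_T,L_Y)$, Equation (9) reads $L_T^\top\Omega^{-1}L_Y=0$. This is the block-diagonality condition of Anonymous (2026, Appendix A.6), whose matrix is $Q=I-(I+L^\top\Omega^{-1}L)^{-1}$.

Part (a) explains why a Gaussian analysis cannot reveal the distinctions in (4). Part (b) shows that balancing cross-loadings against each other protects the anchor only under Gaussian noise. One cross-loaded sensor with Laplace error destroys validity, whatever the other loadings are.

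## 6 DISCUSSION AND LIMITATIONS

The assumption behind a treatment anchor can be checked against the recording protocol. Measurements of the treatment factor may guide measurements of the outcome factor. If prognosis instead affects how well the treatment factor is measured, the anchor generically gives false evidence. The inverse-propensity contrasts remain valid as long as the channel is neutral. Their cost is that they supply only two moments and can be unstable under weak overlap.

Our notion of validity ranges over populations, and a single population can satisfy Equation (1) by accident. For example, if $W$ is the parity of two fair bits, the anchor is zero. Corollary 1 shows that arbitrarily small perturbations remove such accidents.

The results concern ideal moments, so fitted tests still need learning conditions. Necessity is proved with binary treatments; the sufficiency of cascades holds, by the same proof, for any integrable treatment generated from $U$. Theorem 2 does not cover scores that use known proxy roles. We also do not give a structural description of all neutral channels, and the case of countably many proxy values remains open.

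## REFERENCES

Anonymous. A treatment-anchored proxy diagnostic for hidden confounding. Submission to ICLR 2027, 2026.

O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

D. Basu. On partial sufficiency: A review. *Journal of Statistical Planning and Inference*, 2:1–13, 1978.

P. Ding and L. Miratrix. To adjust or not to adjust? Sensitivity analysis of M-bias and butterfly-bias. *Journal of Causal Inference*, 3:41–57, 2015.

D. A. S. Fraser. Sufficient statistics with nuisance parameters. *Annals of Mathematical Statistics*, 27:838–842, 1956.

S. Greenland. Quantifying biases in causal models: Classical confounding vs collider-stratification bias. *Epidemiology*, 14:300–306, 2003.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

W.-C. Lee. Detecting and correcting the bias of unmeasured factors using perturbation analysis: A data-mining approach. *BMC Medical Research Methodology*, 14:18, 2014.

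A. R. Lundborg, I. Kim, R. D. Shah, and R. J. Samworth. The projected covariance measure for assumption-lean variable significance testing. *Annals of Statistics*, 52:2851–2878, 2024.

T. Q. Nguyen, A. Dafoe, and E. L. Ogburn. The magnitude and direction of collider bias for binary variables. *Epidemiologic Methods*, 8, 2019. arXiv:1609.00606.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866, 1994.

D. J. Shahar and E. Shahar. A theorem at the core of colliding bias. *International Journal of Biostatistics*, 13, 2017.

I. Shpitser, T. VanderWeele, and J. M. Robins. On the validity of covariate adjustment for estimating causal effects. In *Uncertainty in Artificial Intelligence*, 2010. arXiv:1203.3515.

A. S. Whittemore. Collapsibility of multidimensional contingency tables. *Journal of the Royal Statistical Society, Series B*, 40:328–340, 1978.

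## A NOTATION AND PROOFS

### A.1 Moments and reweighting

Throughout, $f$ is a bounded function of $U$, $g$ is a bounded function of $V$, and $m_f=\mathbb E[f\mid W]$. For centered $f,g$, define

$$M_k=\mathbb E[g\,m_f^k],\qquad N_k=\mathbb E[gf\,m_f^k].$$

The symbol $\equiv$ denotes equality in every population for all centered $f,g$. Independence of $U$ and $V$ gives $M_0\equiv N_0\equiv0$. It also gives $M_1=-\mathbb E[\operatorname{Cov}(f,g\mid W)]$, so neutrality means $M_1\equiv0$.

Write $\bar g_t=g_t-\mathbb E[g_t]$. By Equation (2), a score $H=H(T,W)$ has moment

$$\theta(H)=\mathbb E[\bar g_1\,e\,H(1,W)]+\mathbb E[\bar g_0(1-e)H(0,W)].\tag{A.1}$$

**Lemma A.1 (Reweighting the treatment factor).** *(a) If $M_1\equiv0$, then $N_1\equiv M_2$. (b) If $M_k\equiv N_k\equiv0$ for one $k\ge1$, then this holds for every $k$, and $m_f\perp V$ for every bounded $f$ in every population.*

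*Proof.* Fix $P$ and centered $f,g$. For $|x|\,\|f\|_\infty<1$, the law $(1+xf)P$ is a population in which $f/(1+xf)$ and $g$ are centered. In that population, Bayes' formula shows that the regression of $f/(1+xf)$ on $W$ is

$$z_x=\frac{m_f}{1+xm_f}.$$

The corresponding values of $M_k$ and $N_k$ are therefore

$$\mathbb E_P[g(1+xf)z_x^k]\qquad\text{and}\qquad\mathbb E_P[gf\,z_x^k].\tag{A.2}$$

For (a), the first expression with $k=1$ vanishes for all small $x$. Its derivative at zero is $N_1-M_2$.

For (b), both expressions vanish, so $\mathbb E_P[gz_x^k]=\mathbb E_P[gfz_x^k]=0$. The expansion

$$z_x^k=\sum_{j\ge0}\binom{-k}{j}x^jm_f^{k+j}$$

converges uniformly, and all its binomial coefficients are nonzero. Hence $M_j=N_j=0$ for all $j\ge k$.

Consider the compactly supported signed measure $\sigma(B)=\mathbb E[g\mathbf 1\{m_f\in B\}]$. All moments of $z^k\sigma(dz)$ vanish, so this measure is zero by polynomial approximation. Thus $\sigma$ is concentrated at zero. Its total mass is $M_0=0$, so $\sigma=0$. The same argument applies with $gf$ in place of $g$, using $N_0=0$. All $M_j$ and $N_j$ therefore vanish.

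Finally, $\sigma=0$ for every centered $g$ means that $m_f\perp V$. Adding a constant to $f$ preserves this independence. □

**Lemma A.2 (Reweighting the outcome factor).** *Let $P$ and $P'=b(V)P$ be populations, let $f$ be centered, and put $\beta=\mathbb E_P[b\mid W]$. Compute $M_2,N_1$ in $P$ with $g=b-1$. Compute $M_2',N_1'$ in $P'$ with $g=1/b-1$. Then*

$$\mathbb E_P\Big[\frac{1+\beta}{\beta^2}\operatorname{Cov}_P(f,b\mid W)^2\Big]=(M_2-2N_1)+(M_2'-2N_1').\tag{A.3}$$

*Proof.* Let $m_f'$ be the regression of $f$ on $W$ under $P'$. Orthogonality of regression residuals gives

$$\begin{aligned}
\mathbb E_{P'}(f-m_f)^2-\mathbb E_{P'}(f-m_f')^2&=\mathbb E_{P'}(m_f'-m_f)^2,\\
\mathbb E_{P}(f-m_f')^2-\mathbb E_{P}(f-m_f)^2&=\mathbb E_{P}(m_f'-m_f)^2.
\end{aligned}$$

Since $m_f'-m_f=\operatorname{Cov}_P(f,b\mid W)/\beta$, the right sides sum to the left side of (A.3). The left sides sum to

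$$\mathbb E_P[(b-1)(f-m_f)^2]+\mathbb E_{P'}[(1/b-1)(f-m_f')^2].$$

Expand the squares. The terms containing $f^2$ vanish because $U\perp V$, which leaves the right side of (A.3). □

**Lemma A.3 (A moment criterion).** *If $M_k\equiv N_k\equiv0$ for some $k\ge1$, then $K$ is a cascade.*

*Proof.* By Lemma A.1(b), the right side of (A.3) is zero. Hence $\operatorname{Cov}(f,b\mid W)=0$ almost surely. The admissible densities $b$ span all bounded functions of $V$, so $U\perp V\mid W$.

Fix a population. Let $f_1,f_2,\dots$ be the indicators of a countable algebra generating the Borel sets for $U$, and set $S=(m_{f_1},m_{f_2},\dots)$. Every finite linear combination of its coordinates has the form $m_f$ and is independent of $V$. Uniqueness of characteristic functions then gives $S\perp V$.

Next, $U\perp V\mid W$ gives $\mathbb E[f_i\mid V,W]=m_{f_i}$, which is a function of $S$. A monotone class argument yields $U\perp(V,W)\mid S$. In particular $U\perp V\mid S$, and together with $S\perp V$ this gives $(U,S)\perp V$. □

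### A.2 Proof of anchor validity and its consequences

**Proof of Theorem 1.** Suppose (d) holds. Then $m=\mathbb E[e(U)\mid S]$, so $A_0$ is a function of $S$. Equation (2) and $(U,S)\perp V$ give $(T,S)\perp V$. Therefore $\mathbb E[Y\mid T,S]=\mathbb E[Y\mid T]$, which implies (a). Iterated expectation shows that (a) implies (b) and (c).

For the converses, fix a population and centered $f,g$. For small $\delta>0$, take $e=\tfrac12+\delta f$, so that $A_0=\delta m_f$.

Suppose (b) holds. Apply (A.1) first with $g_1=g_0=g$ and then with $g_1=-g_0=g$. This gives

$$\mathbb E[g\,h(\delta m_f)]=0,\qquad 2\delta\,\mathbb E[gf\,h(\delta m_f)]=0.$$

The constant $h(0)$ contributes to neither expectation. Moreover, $\{h(\delta m_f)-h(0)\}/(c\delta^k)\to m_f^k$ uniformly as $\delta\downarrow0$. Hence $M_k\equiv N_k\equiv0$, and Lemma A.3 gives (d).

Suppose (c) holds. Taking $g_1=g_0=g$ gives $M_1\equiv M_2\equiv0$. Lemma A.1(a) gives $N_1\equiv0$, and Lemma A.3 again gives (d). □

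**Proof of Corollary 1.** Put $a=d\mu/d\mu_0$ and $b=d\nu/d\nu_0$, and let $\mathbb E_0$ refer to the reference population. The admissible tuples $(a,b,e,g_0,g_1)$ form a convex set, and

$$m=\frac{\mathbb E_0[abe\mid W]}{\mathbb E_0[ab\mid W]}.$$

Thus (A.1) is continuous in the tuple, which proves openness.

Theorem 1 supplies a tuple with nonzero moment. Join any other tuple to it by a segment indexed by $x\in[0,1]$. Along the segment, $A_0$ is a ratio of polynomials in $x$ with bounded coefficients, and the denominator is bounded away from zero. Consequently $h(A_0)$ has a bounded holomorphic extension to one complex neighborhood of $[0,1]$, for almost every $W$.

The other factors in (A.1), including the weight $ab$, are polynomials in $x$ with bounded coefficients. The moment is therefore analytic near $[0,1]$ and nonzero at $x=1$. It has finitely many zeros on the segment, which proves density. Finally, $\mathbb E[A_0^2]=0$ would make the score constant and its outcome moment zero. □

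**Proof of Proposition 1.** Put $p=\mathbb E[e]$ and $f=e-p$, so that $A_0=m_f$.

(a) Let $\tilde g(V)$ be centered with $|\tilde g|\le1$. By (A.1), its $M_2$ equals $\theta(A_0^2)$ for $g_t=\tilde g$. Its $N_1$ equals $\theta(A_0)$ for $g_t=(t-p)\tilde g$. Both choices satisfy $|g_t|\le1$.

Take $b=1+g/2$. Use $\tilde g=g$ in $P$ and $\tilde g=1/b-1$ in $bP$; both are bounded by one in absolute value. Let $\eta$ be the largest of the four resulting absolute moments. Since $b-1=g/2$, the right side of (A.3) is at most $3\eta/2+3\eta$.

Since $\beta\le3/2$, the left side of (A.3) is at least $\frac5{18}\mathbb E_P[\operatorname{Cov}_P(e,g\mid W)^2]$. This proves (5) with the constant $5/81>1/17$.

(b) Put $\tau=\bar g_1-\bar g_0$. Equation (A.1) gives

$$\theta(A_0)=\mathbb E[(\bar g_0+p\tau)m_f]+\mathbb E[\tau fm_f].$$

Neutrality removes the first term. By Lemma A.1(a), the second equals $\mathbb E[\tau m_f^2]$. □

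### A.3 Proof of the score dichotomy

**Proof of Theorem 2.** The functions $g_0,g_1$ vary freely, so validity means that each term of (A.1) always vanishes. Replacing $T$ by $1-T$ exchanges the two terms. It therefore suffices to study, for $h(p)=H_1(p)$ and for $h(p)=H_0(1-p)$, the condition

$$\mathbb E[g\,e\,h(m)]=0\quad\text{for all populations, all }e,\text{ and all centered }g.\tag{A.4}$$

Constant functions $h$ always satisfy it.

(a) Take $h(p)=1/p$. Given $P$ and $e$, the law $P'=eP/\mathbb E_P[e]$ is a population with the same law of $V$, and $\mathbb E_{P'}[1/e\mid W]=1/m$. Hence

$$\mathbb E_P[ge/m]=\mathbb E_P[e]\;\mathbb E_{P'}\big[g\,\mathbb E_{P'}(1/e\mid W)\big].\tag{A.5}$$

Neutrality makes the right side zero.

Conversely, take any population $P'$ and bounded $f$. Choose $C>1+\|f\|_\infty$, set $e=1/(C+f)$, and let $P$ be proportional to $P'/e$. Equations (A.4) and (A.5) give $\mathbb E_{P'}[g\,\mathbb E_{P'}(f\mid W)]=0$, which is neutrality.

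Finally, $\mathbb E[Y\mid T=1,W]=\mathbb E[eg_1\mid W]/m$. The error in Equation (8) for $t=1$ is thus $\mathbb E[\bar g_1e/m]$, and the case $t=0$ is symmetric. This proves the equivalence with adjustment.

(b) A cascade satisfies Equation (1), which makes every score $H_T(m)$ valid. Conversely, suppose (A.4) holds for a continuous $h$ such that $ph(p)$ is not affine. In particular, $h$ is not constant.

Fix a population, centered $f,g$, and $\phi\in C_c^\infty(0,1)$. For small $\delta$, apply (A.4) to $e=p+\delta f$ for each $p$ in the support of $\phi$. Multiply by $\phi(p)$, integrate, and substitute $q=p+\delta m_f$:

$$0=\mathbb E\Big[g\int h(q)\{q+\delta(f-m_f)\}\,\phi(q-\delta m_f)\,dq\Big].$$

The right side is smooth in $\delta$. Its first and second Taylor coefficients give

$$M_1\int h\,(q\phi)'\,dq=0,\qquad \frac{M_2}2\int qh\,\phi''\,dq=(N_1-M_2)\int h\,\phi'\,dq.$$

Because $h$ is not constant, some $\phi$ makes the first integral nonzero. Hence $M_1\equiv0$, and Lemma A.1(a) gives $N_1\equiv M_2$.

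Because $qh(q)$ is not affine, some $\phi$ has $\int qh\,\phi''\,dq\ne0$. The second identity then gives $M_2\equiv0$. Thus $M_1\equiv N_1\equiv0$, and Lemma A.3 applies. □

### A.4 Finite-valued proxies cannot cancel

**Proof of Theorem 3(a).** Fix $P$ and centered $f,g$. Write

$$p=\mathbb E[f\mid W],\quad q=\mathbb E[g\mid W],\quad r=\mathbb E[fg\mid W],\quad D=1+px+qy+rxy.$$

For small $x,y$, consider the population $(1+xf)(1+yg)P$. Its law of $W$ has density $D$ relative to the original law. In this population, the conditional covariance of $f/(1+xf)$ and $g/(1+yg)$ is

$$\frac rD-\frac{(p+ry)(q+rx)}{D^2}=\frac{r-pq}{D^2}.$$

Neutrality therefore gives $\mathbb E_P[(r-pq)/D]=0$ for all small $x,y$.

Group the values of $W$ with positive probability by their triple $(p,q,r)$, and discard the groups with $r=pq$. If any groups remain, we obtain an identity $\sum_i c_i/D_i=0$. Every $c_i$ is nonzero, and the $D_i$ are distinct nonconstant polynomials with constant term one.

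Each $D_i$ is irreducible in $\mathbb R[x,y]$. Indeed, it has degree at most one in each variable, so a proper factorization would be $(1+px)(1+qy)$ and would force $r=pq$.

Clearing denominators shows that $D_1$ divides $\prod_{i\ne1}D_i$, contradicting unique factorization. Hence $r=pq$ almost surely for all $f,g$, which is $U\perp V\mid W$. □

### A.5 A continuous proxy that always cancels

**Proof of Theorem 3(b).** Put $\gamma=(\sqrt R-1)/(\sqrt R+1)\in(0,1)$. For $z\in\mathbb R^2$, write $|z|=|z_1|+|z_2|$. For $s\in\{-1,1\}$, define

$$\lambda_s(z)=\frac1{\cosh z_1\cosh z_2+s\gamma\sinh z_1\sinh z_2},\qquad d_s=(1-\partial_1^2)(1-\partial_2^2)\lambda_s.$$

Let $G_\kappa(z)=\frac14e^{-\kappa|z|}$ and $\pi_s=G_\kappa*d_{-s}$, where $\kappa\in(1,2)$ is chosen below. The channel has density

$$K(z,s\mid u,v)=Z^{-1}\,\pi_s(z)\,e^{uz_1+vz_2}\,(1+s\gamma uv).\tag{A.6}$$

*Decay.* With $x_i=\tanh z_i$, we have

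$$\lambda_s=\cosh z_1\cosh z_2\,F_s(x_1,x_2),\qquad F_s=\frac{(1-x_1^2)(1-x_2^2)}{1+s\gamma x_1x_2}.$$

The function $F_s$ is smooth on $[-1,1]^2$. In one variable, direct differentiation gives

$$(\partial^2-1)\{\cosh z\,F(\tanh z)\}=\operatorname{sech}^3z\;F''(\tanh z).$$

Applying this in each coordinate yields $|d_s(z)|\le Ce^{-3|z|}$ for a constant $C$ depending only on $\gamma$.

Also, $\lambda_s=\operatorname{sech}z_1\operatorname{sech}z_2/(1+s\gamma x_1x_2)$ is a Schwartz function, and $G_1$ has Fourier transform $\{(1+\omega_1^2)(1+\omega_2^2)\}^{-1}$. Hence

$$\lambda_s=G_1*d_s,\qquad \tfrac12e^{-|z|}\le\lambda_s(z)\le\frac{4}{1-\gamma}e^{-|z|}.\tag{A.7}$$

*Positivity.* We have

$$e^{(\kappa-1)|z|}G_\kappa(z-t)=G_1(z-t)\,e^{(\kappa-1)(|z|-|z-t|)}.$$

The triangle inequality gives $\big||z|-|z-t|\big|\le|t|$ and $G_1(z-t)\le\frac14e^{-|z|+|t|}$. Together with (A.7), these imply

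$$\big|e^{(\kappa-1)|z|}\pi_s(z)-\lambda_{-s}(z)\big|\le\frac C4e^{-|z|}\int_{\mathbb R^2}e^{-2|t|}\big(e^{(\kappa-1)|t|}-1\big)\,dt.$$

The integral equals $4/(3-\kappa)^2-1$, which tends to zero as $\kappa\downarrow1$. Choose $\kappa>1$ so that it is at most $1/C$. The bounds in (A.7) then give $0<\pi_s(z)\le C'e^{-\kappa|z|}$ for a constant $C'$. Thus (A.6) is positive, continuous, and integrable.

*Normalization.* Reflecting one coordinate of $z$ exchanges $\lambda_1$ with $\lambda_{-1}$, and hence $\pi_1$ with $\pi_{-1}$. The substitution $(z_1,z_2,s)\mapsto(uz_1,vz_2,uvs)$ therefore preserves $\pi_s(z)$. It follows that the same constant $Z$ normalizes (A.6) for all four pairs $(u,v)$.

*Odds ratio.* The population weights, $\pi_s$, and the exponentials cancel from the posterior odds ratio. What remains is

$$\Big(\frac{1+s\gamma}{1-s\gamma}\Big)^2=R^s.$$

*Neutrality.* Take uniform reference laws. Every population has $\mu(u)\propto e^{\alpha_1u}$ and $\nu(v)\propto e^{\alpha_2v}$ for some $\alpha\in\mathbb R^2$. Put $y=z+\alpha$ and $c_\alpha=(Z\cosh\alpha_1\cosh\alpha_2)^{-1}$. Since

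$$\sum_{u,v}e^{uy_1+vy_2}(1+s\gamma uv)=\frac4{\lambda_s(y)},$$

the density of $W$ is $c_\alpha\pi_s(z)/\lambda_s(y)$. The posterior probability of $(u,v)$ is $\frac14\lambda_s(y)e^{uy_1+vy_2}(1+s\gamma uv)$.

The covariance of two signs is four times the determinant of their probability table. Therefore

$$\operatorname{Cov}\{U,V\mid W=(z,s)\}=s\gamma\,\lambda_s(y)^2.$$

Using $\lambda_s(-y)=\lambda_s(y)$, we obtain

$$\mathbb E[\operatorname{Cov}(U,V\mid W)]=c_\alpha\gamma\sum_{s=\pm1}s\,(\pi_s*\lambda_s)(-\alpha).$$

By (A.7), $\pi_s*\lambda_s=G_\kappa*G_1*d_1*d_{-1}$, which does not depend on $s$. The sum is thus zero for every $\alpha$. Every function of a binary variable is affine, so the channel is neutral. □

### A.6 Proof of the sensor criteria

**Proof of Proposition 2(a).** After whitening, assume $\Omega=I$. Suppose the channel is neutral, and let $\rho_{\mu\nu}$ be the density of $W$ in population $(\mu,\nu)$. For a second population $(\mu',\nu')$, apply neutrality to $f=d\mu'/d\mu$ and $g=d\nu'/d\nu$. This gives

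$$\int\frac{\rho_{\mu'\nu}\,\rho_{\mu\nu'}}{\rho_{\mu\nu}}\,dw=1.$$

Let the four marginal laws converge weakly to point masses at $u,u',v,v'$. Full support permits this: mix the reference law conditioned on a shrinking ball with a vanishing share of the reference law itself. The densities converge pointwise because $F$ is continuous and the Gaussian density is bounded and continuous. Fatou's lemma and a Gaussian integral give

$$\exp\langle F(u',v)-F(u,v),\,F(u,v')-F(u,v)\rangle\le1.$$

Exchanging $u$ with $u'$, $v$ with $v'$, or both, gives four nonpositive inner products in all. Expanding them shows that their sum is

$$\|F(u,v)-F(u',v)-F(u,v')+F(u',v')\|^2.$$

This square and all four inner products must therefore be zero. That proves additivity and Equation (9).

Conversely, assume additivity and (9). Project $W$ onto the span of the increments of $F_T$ and onto its orthogonal complement. The first projection is a function of $U$ plus noise, and the second is a function of $V$ plus independent noise. The channel is separate, and (4) completes the equivalence. □

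**Proof of Proposition 2(b).** We use the standard finite-difference method for Gaussian characterizations (Kagan et al., 1973). Let $\ell_j$ be the log density of $\varepsilon_j$, and write $\Delta_a\ell(x)=\ell(x+a)-\ell(x)$.

A cascade is factorizing. Its log likelihood $\sum_j\ell_j(w_j-\alpha_ju-\beta_jv)$ therefore has zero mixed difference in $(u,v)$ almost everywhere. By continuity and full support this holds everywhere, so

$$\sum_{j\in J}\Delta_{\alpha_js}\Delta_{\beta_jt}\,\ell_j(w_j)=0\quad\text{for all }w,s,t.$$

Each summand involves a different coordinate of $w$ and is hence constant in that coordinate. For $j\in J$, all third differences of the continuous function $\ell_j$ thus vanish. It is a polynomial of degree at most two, and integrability makes $\varepsilon_j$ Gaussian. The displayed identity becomes $-st\sum_{j\in J}\alpha_j\beta_j/\operatorname{Var}(\varepsilon_j)=0$.

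Conversely, under the stated conditions, part (a) shows that the sensors in $J$ form a separate channel. Every other sensor depends on at most one factor and has its own independent error. The whole channel is therefore separate, and hence a cascade. □
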